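# Sparse transport maps without fill-in

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparsity of triangular transport maps is limited by fill-in. To turn a Markov random field into a Gaussian, even approximately, some component may have to depend on more variables than the treewidth of the graph. We show that this limitation is due to triangularity. Smooth diffeomorphisms with a given irreducible Jacobian pattern can carry every density that factorizes on a graph arbitrarily close to every other density if and only if *one column of the pattern is full and every clique lies in a row*. The approximation holds in total variation and, for bounded potentials and continuous positive output densities, in Kullback–Leibler divergence. In particular, all fill-in can be replaced by a single column. Four variables per component suffice to Gaussianize any field on a square grid, and three suffice to generate any density from a Gaussian. For every graph we determine the number of variables needed for Gaussianization up to an additive error of three.

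## 1. Introduction

A transport map represents a probability distribution through a change of variables. A *direct* map pushes a standard Gaussian forward to the distribution of interest, and an *inverse* map pushes that distribution to the Gaussian. In high dimensions one would like each component of the map to depend on only a few variables.

Spantini, Bigoni and Marzouk [15] related this kind of sparsity to conditional independence. For a Markov random field on a graph $\mathcal G$, they showed that the inverse Knothe–Rosenblatt (KR) rearrangement has the sparsity pattern of a Cholesky factor: the edges of $\mathcal G$, together with the *fill-in* created by variable elimination. They also found that the direct rearrangement is usually dense. Their sparsity bounds concern triangular maps, which leaves a basic question open. Is fill-in forced by the distribution, or only by the triangular form of the map?

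Our main result, Theorem 4.1, answers this question for approximation to arbitrary accuracy. It characterizes the irreducible patterns that can transport all fields on $\mathcal G$ to all densities. The criterion involves the cliques of the measure that *enters* the map. It involves neither their elimination nor the structure of the measure that leaves the map.

There are two consequences. First, inverse maps need no fill-in. On an $m\times m$ grid, four variables per component are enough, whereas triangular maps need at least $m+1$. Second, direct maps can always be sparse: components $T^i(x_{i-1},x_i,x_n)$ suffice for every target. These patterns do not depend on the accuracy or on the strength of the interactions. The results are existence theorems, and the maps we construct have very fine structure (see Section 6).

Work on sparse transport since [15], including structure learning [4, 10], has largely kept the triangular form. Sparse approximate Cholesky factors [14] exploit decay of conditional correlations, and their patterns grow with the accuracy. Wehenkel and Louppe [20] observed that stacking triangular layers relaxes the independences imposed by a single layer. Universality theorems for stacked layers [5, 8, 17] give no dimension-free bound on the number of variables in a component of the composed map. To our knowledge, such a bound was not known either for general direct transports or for fields of unbounded treewidth.

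Our construction borrows several ideas. Koehler, Mehta and Risteski [8] store one variable in the digits of another to prove universality of coupling flows. Bailey and Telgarsky [2] generate high-dimensional distributions from low-dimensional inputs by non-invertible space-filling maps. Recording and then erasing the history of a computation is due to Bennett [3]. That a local map can stand in for a long sequential computation is familiar from randomized encodings [1] and from the complexity of sampling [18]. What we add is a way of running a rejection sampler inside a diffeomorphism of $\mathbb R^n$, with no auxiliary variables, so that its successive passes do not enlarge the Jacobian pattern.

Section 2 fixes notation, and Section 3 treats triangular maps. Section 4 states the main results, and Section 5 describes the construction. Section 6 discusses limitations. Appendix A states the results we quote, and Appendix B contains the proofs.

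## 2. Notation

**Measures and graphs.** Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Probability measures on $\mathbb R^n$ are absolutely continuous and are identified with their densities. The standard Gaussian is $\eta$. For a diffeomorphism $T$, we write $T_\sharp\mu$ for the pushforward and $T^\sharp\nu=(\nu\circ T)|\det\nabla T|$ for the pullback. The total variation distance is $\mathrm{TV}(\mu,\nu)=1-\int\min(\mu,\nu)$. Both it and the Kullback–Leibler divergence $\mathcal D_{\rm KL}$ are invariant under diffeomorphisms.

A density *factorizes* on a graph $\mathcal G$ with vertex set $[n]$ if it is a product of nonnegative measurable functions $\psi_C(x_C)$ over the cliques $C$ of $\mathcal G$. It has *bounded potentials* if it can be written as
$$\mu(x)=\mu_0(x)\prod_C\psi_C(x_C),$$
where $\mu_0$ is a smooth positive product density and each $\psi_C$ is bounded. Examples are $\eta$ and the Gaussian free field
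$$\mu_{\mathcal G}(x)\propto\eta(x)\exp\Big(-\tfrac12\sum_{j\sim k}(x_j-x_k)^2\Big).$$

**Patterns.** A *pattern* is a list $P=(P_1,\dots,P_n)$ of subsets of $[n]$, called *rows*, with $i\in P_i$. We denote by $\mathcal T(P)$ the set of $C^\infty$ diffeomorphisms of $\mathbb R^n$ whose $i$th component $T^i$ depends only on $x_{P_i}$. The convention $i\in P_i$ loses nothing: since $\det\nabla T\ne0$, it can be arranged by permuting the components.

The *width* of $P$ is $\max_i|P_i|$. Column $j$ is *full* if $j$ lies in every row. The pattern is *triangular* if $P_i\subset[i]$ for all $i$. It is *irreducible* if the directed graph with an arc $j\to i$ for each $j\in P_i$ is strongly connected, that is, if no relabeling makes it block triangular. Finally,
$$d_P(\mu,\nu)=\inf_{T\in\mathcal T(P)}\mathrm{TV}(T_\sharp\mu,\nu).$$
This function is 1-Lipschitz in each argument with respect to total variation.

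## 3. Triangular maps: the baseline

Let $\mathrm{Fill}(i)$ be the set of $j<i$ that are joined to $i$ by a path in $\mathcal G$ whose interior vertices, if any, all exceed $i$. This is the neighborhood of $i$ after $n,\dots,i+1$ have been eliminated [13]. The minimum of $\max_i|\mathrm{Fill}(i)|$ over all numberings of the vertices is the treewidth $\mathrm{tw}(\mathcal G)$.

By [15, Section 5.1], the $i$th component of the inverse KR rearrangement depends only on $x_i$ and $x_{\mathrm{Fill}(i)}$. Allowing approximation does not improve this bound.

**Proposition 3.1 (Fill-in survives approximation).** *If $P$ is triangular and $d_P(\mu_{\mathcal G},\eta)=0$, then $\mathrm{Fill}(i)\subset P_i$ for all $i$. Hence $P$ has width at least $\mathrm{tw}(\mathcal G)+1$, whatever the numbering.*

## 4. Sparsity of non-triangular transport maps

### 4.1 A characterization

**Theorem 4.1 (Sparsity without fill-in).** *Let $\mathcal G$ be a graph on $[n]$ and let $P$ be an irreducible pattern. The following are equivalent.*

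1. *$P$ has a full column, and every clique of $\mathcal G$ is contained in a row of $P$.*
2. *For every $\mu$ with bounded potentials on $\mathcal G$ and every continuous positive density $\nu$,*
$$\inf_{T\in\mathcal T(P)}\mathcal D_{\rm KL}(T_\sharp\mu\,\|\,\nu)=0.$$
3. *For every $\mu$ that factorizes on $\mathcal G$ and every density $\nu$, $d_P(\mu,\nu)=0$.*

*In this case the approximating maps can be taken to be compositions of $4n$ diffeomorphisms. Each factor changes a single coordinate $x_i$, by a function of $x_{P_i}$ that is increasing in $x_i$.*

Part 2 covers both of the usual training objectives. For $\mu=\eta$ it is the variational problem of [15, Section 3], and for $\nu=\eta$ it is the population version of maximum likelihood. The last assertion shows that two conveniences of triangular maps are retained. The log-determinant is a sum of $4n$ logarithms of scalar derivatives, and the map can be inverted by solving $4n$ monotone scalar equations.

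The two conditions in Part 1 are necessary for all patterns, irreducible or not. The clique condition is necessary in a strong sense: when it fails, the worst-case error is as large as possible, whichever output measure is chosen.

**Theorem 4.2 (Obstructions).** *Let $P$ be any pattern.*

1. *If some clique of $\mathcal G$ lies in no row, then for every density $\nu$ we have $\sup_\mu d_P(\mu,\nu)=1$. The supremum is over smooth positive densities that factorize on $\mathcal G$.*
2. *If no column is full, there is a Gaussian $\nu$ such that $d_P(\mu,\nu)>0$ for every product density $\mu$.*

### 4.2 Inverse transports

Let $w(\mathcal G)$ be the least width of a pattern $P$ such that $d_P(\mu,\eta)=0$ for all $\mu$ that factorize on $\mathcal G$. Let $\kappa(\mathcal G)$ be the least $k$ for which there are $n$ sets of at most $k$ vertices such that every clique lies in one of them.

**Corollary 4.3 (Width of inverse transports).**

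1. *For any numbering of the vertices, the pattern*
$$P_i=\{i\}\cup\{j<i:j\sim i\}\cup\{i-1,n\}$$
*(with the index $0$ omitted) is irreducible and satisfies the conditions of Theorem 4.1. If every vertex $i<n$ has a later neighbor, the added entries $i-1$ are unnecessary.*
2. *For every graph, $\kappa(\mathcal G)\le w(\mathcal G)\le\kappa(\mathcal G)+3$.*

In a connected graph, a reversed breadth-first numbering gives every vertex $i<n$ a later neighbor. The pattern is then that of an incomplete Cholesky factor with no fill-in, together with the last column. The following table compares Proposition 3.1 with Corollary 4.3.

| Graph | Width needed by triangular maps | Width sufficient in general |
|---|---|---|
| $m\times m$ grid | $m+1$ | $4$ |
| planar | of order $\sqrt n$ in the worst case | $8$ |
| cubic expander | of order $n$ | $4$ |
| $K_{n/2,n/2}$ | $n/2+1$ | $\sqrt n+O(1)$ |

For the grid, number the vertices row by row. A planar graph can be numbered so that each vertex has at most five earlier neighbors. For the last line, split each side into $\lfloor\sqrt n\rfloor$ nearly equal groups and use one set for each pair of opposite groups. This value is sharp, since $k$ vertices span at most $k^2/4$ of the $n^2/4$ edges.

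### 4.3 Direct transports

A Gaussian input factorizes on the graph with no edges, so the clique condition is vacuous.

**Corollary 4.4 (Width of direct transports).**

1. *For $P_i=\{i-1,i,n\}\cap[n]$ we have $d_P(\eta,\nu)=0$ for every density $\nu$. If $\nu$ is continuous and positive, then also $\inf_{T\in\mathcal T(P)}\mathcal D_{\rm KL}(T_\sharp\eta\,\|\,\nu)=0$.*
2. *If $n\ge4$, no pattern of width at most two has $d_P(\eta,\nu)=0$ for every $\nu$.*

Among triangular maps, inverse transports tend to be the sparser ones [15]. Among all diffeomorphisms the order is reversed. To approximate arbitrary densities, direct maps need width three, while inverse maps need width $n$ by Theorem 4.2.

Approximation cannot be replaced by equality in Corollary 4.4. This follows from a count of Taylor coefficients in the style of Hilbert.

**Proposition 4.5 (The infimum need not be attained).** *If $P$ has width less than $n$, some smooth positive density is not of the form $T_\sharp\eta$ with $T\in\mathcal T(P)$.*

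## 5. Construction of the maps: reversible rejection sampling

Coordinatewise changes of variables do not affect patterns. We therefore work on $Q=(0,1)^n$ and also write $\mathcal T(P)$ for diffeomorphisms of $Q$.

The map will be $T=F\circ R$. The inverse of $F$ uses the fine digits of a sample from $\nu$ to run a rejection sampler for $\mu$. It then copies the whole history of the sampler, except the accepted proposal, into coordinate $n$, which we call the *hub*. The inverse of $R$ uses this copy to erase the history from the other coordinates, leaving the accepted proposal.

### 5.1 Protocols

A *digit* is a random variable with values in a finite ordered alphabet. A word $(a_1,\dots,a_m)$ over alphabets $A_1,\dots,A_m$ determines an open interval, its *cell*. To find it, divide $(0,1)$ into $|A_1|$ equal parts and take part $a_1$, divide that into $|A_2|$ equal parts and take part $a_2$, and so on. Cells are ordered as their words are ordered lexicographically.

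A *$P$-protocol* is a sequence of digits $\xi_1,\dots,\xi_L$, where $\xi_t$ is written at a fixed site $s(t)\in[n]$, such that:

- $s(i)=i$ for $i\le n$, and the law of $(\xi_1,\dots,\xi_n)$ has full support;
- for $t>n$, the conditional law of $\xi_t$ given the past is a kernel that depends only on digits written at sites in $P_{s(t)}$.

For $t\ge n$, the first $t$ digits form one word at each site, and hence a box in $Q$. Let $\lambda_t$ be the density of a point drawn uniformly from this random box.

**Lemma 5.1 (Protocols define sparse maps).** *For every $P$-protocol and $\gamma\in(0,1)$, there are $c>0$ and maps $F_\delta\in\mathcal T(P)$, defined for small $\delta>0$, such that $F_\delta^\sharp\lambda_n\ge c$ a.e. and*
$$\operatorname{vol}\{F_\delta^\sharp\lambda_n<(1-\gamma)\lambda_L\}=O(\delta).$$

A composition of sparse maps is usually much less sparse than its factors. The lemma avoids this because each step reads only digits that the steps acting on finer scales leave exactly unchanged.

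### 5.2 The sampler

Assume that $P$ is irreducible and that column $n$ is full. Irreducibility gives a spanning tree rooted at $n$ in which every child of $i$ belongs to $P_i$.

Divide $Q$ into $N^n$ equal cubes, labeled by $k\in[N]^n$. Let $\mu$ and $\nu$ be positive densities that are constant on each cube. Assume that the $\mu$-mass of cube $k$ is proportional to $\prod_i\psi_i(k_{P_i})$, where $0<\psi_i\le1$. Fix a number of trials $J\ge2$, and write digits as follows.

0. Each site $i$ writes $D_i$, where $D$ is the label of a sample from $\nu$.
1. The hub writes $C\in[N]$, where $(D_n,C)$ is the increasing (quantile) coupling of the laws of the $n$th label under $\nu$ and under $\mu$.
2. *Propose.* Each site $i<n$ writes an independent uniform $K_i=(K_i^1,\dots,K_i^J)\in[N]^J$. This alphabet is ordered lexicographically. Put $K_n^l=C$ for all $l$.
3. *Test.* Children before parents, each site writes $B_i\in\{0,1\}^J$, where
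$$B_i^l=\beta_i^l\prod_{j\text{ child of }i}B_j^l.$$
The $\beta_i^l$ are conditionally independent Bernoulli variables with means $\psi_i(K^l_{P_i})$ for $l<J$, and $\beta_i^J=1$. Let $\tau$ be the first $l<J$ with $B_n^l=1$, or $J$ if there is none.
4. *Collect.* Children before parents, each site $i$ writes $V_i$, the list over its children $j$ of
$$\big(D_j,\ (K_j^l)_{l\ne\tau},\ B_j,\ V_j\big).$$

The alphabets in Steps 3 and 4 are ordered arbitrarily. This is a $P$-protocol with $L=4n$ and $\lambda_n=\nu$. In Step 4, every site can compute $\tau$ because column $n$ is full.

**Lemma 5.2 (Decoding from the hub).** *There is an injective map $R$ into $Q$, affine on each of finitely many open boxes that partition $Q$ up to a null set, with the following properties.*

1. *The function $\mu^*=(\lambda_L\circ R)\det\nabla R$ satisfies $\mu^*\ge\min\mu$. It equals $\mu$ outside a set of $\mu$-mass at most $(1-a)^{J-1}$, where $a=\prod_i\min\psi_i$.*
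2. *There are smooth diffeomorphisms $R_\delta$ of $Q$ that coincide with $R$ outside a closed set of volume $O(\delta)$. Each $R_\delta^i$ depends only on $(x_i,x_n)$, and $\det\nabla R_\delta\ge c'$ for some $c'>0$ independent of $\delta$.*

Since $n$ lies in every row, $F_\delta\circ R_\delta$ belongs to $\mathcal T(P)$.

## 6. Discussion

**Size of the maps.** A small width limits the number of arguments of each component, but not the complexity of its dependence on them. The acceptance probability in Section 5.2 is typically exponentially small in $n$, and the hub has at least $2^J$ cells. The construction therefore gives no efficient algorithm. It does show that a treewidth lower bound for approximate transport must assume something beyond sparsity, such as triangularity or quantitative regularity.

**Learning structure.** Every density is a limit of pushforwards of $\eta$ with one fixed pattern of width three. Without control of regularity, a good fit by a direct map with that pattern is no evidence of conditional independence in the data.

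**Further extensions.** We have not classified block triangular patterns. When the output is fixed to be $\eta$, a full column is not always needed, as chordal graphs show, and we do not know when it can be dispensed with. We also do not know whether smooth fields on a grid admit *exact* inverse transports of bounded width. The count behind Proposition 4.5 does not exclude them.

## Appendix A. Results from the literature

**(A.1) Sign patterns** (Warren [19], in the form given in [7]). A list of $m$ real polynomials of degree at most $k$ in $v\le m$ variables realizes at most $(8ekm/v)^v$ sign vectors in $\{-,0,+\}^m$.

**(A.2) Finner's inequality** [6]. Let $f_1,\dots,f_m\ge0$ be functions of independent random variables, each variable being an argument of at most $p\ge1$ of the functions. Then $\mathbb E\prod_if_i\le\prod_i(\mathbb Ef_i^p)^{1/p}$.

**(A.3) Closedness of conditional independence** [9]. If the laws of $(X_m,Y_m,Z_m)$ converge in total variation to the law of $(X,Y,Z)$, and $X_m\perp Y_m\mid Z_m$ for all $m$, then $X\perp Y\mid Z$.

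## Appendix B. Proofs of the main results

**Lemma B.1.** *Let $T\in\mathcal T(P)$, and suppose that $P_i\subset A$ for all $i\in A$. Then $T^A=(T^i)_{i\in A}$ is a diffeomorphism of $\mathbb R^A$.*

*Proof.* The map $T^A$ is onto. It is a local diffeomorphism because $\nabla T$ is block triangular, so its fibers are discrete. The set
$$T^{-1}(\{z\}\times\mathbb R^{A^c})=(T^A)^{-1}(z)\times\mathbb R^{A^c}$$
is connected. Hence each fiber is a single point. ∎

**Proof of Proposition 3.1.** Let $T\in\mathcal T(P)$, $Z\sim\eta$ and $X=T^{-1}(Z)$. By Lemma B.1, $X_{[i-1]}$ is a function of $Z_{[i-1]}$, and so it is independent of $Z_i$. Moreover $T^i$ is injective in $x_i$, so $X_i$ is a function of $Z_i$ and $X_{P_i\setminus\{i\}}$. For $j<i$ with $j\notin P_i$, it follows that
$$X_i\perp X_j\mid X_{[i-1]\setminus\{j\}}.$$
By (A.3), the same relation holds under $\mu_{\mathcal G}$.

The precision matrix $\Lambda$ of $\mu_{\mathcal G}$ is the identity plus the graph Laplacian. With $U=\{i+1,\dots,n\}$, the relation says that
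$$\Lambda_{ij}-\Lambda_{iU}\Lambda_{UU}^{-1}\Lambda_{Uj}=0.$$
Expand $\Lambda_{UU}^{-1}$ in a Neumann series about its diagonal, which converges by strict diagonal dominance. The left side becomes a sum of negative terms, one for each walk from $i$ to $j$ with interior in $U$. Thus there is no such walk, and $j\notin\mathrm{Fill}(i)$. ∎

**Proof of Lemma 5.1.** Mix each kernel with the uniform law on its alphabet, giving the latter weight $\gamma/L$. The new protocol has positive densities $\lambda'_t$, with $\lambda'_n=\lambda_n$ and
$$\lambda'_L\ge(1-\gamma/L)^L\lambda_L\ge(1-\gamma)\lambda_L.$$

*Piecewise affine maps.* Fix $t>n$ and let $i=s(t)$. Call the cells determined by the first $t-1$ digits *$t$-cells*. For each tuple $I=(I_j)_{j\in P_i}$ of $t$-cells, the kernel of $\xi_t$ defines a positive step density on $I_i$. Let $g_I$ be the increasing piecewise affine bijection of $I_i$ that pushes this density to the uniform one. Extend it by the identity outside $I_i$.

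Let $E_t$ replace $w_i$ by $g_I(w_i)$ whenever $w_{P_i}\in\prod_jI_j$. Each box of $t$-cells has the same mass under $\lambda'_{t-1}$ and $\lambda'_t$. Within the box, the first is uniform, and the second differs from it only by the step density in coordinate $i$. Hence $E_t^\sharp\lambda'_{t-1}=\lambda'_t$ a.e. The composition $F=E_{n+1}\circ\dots\circ E_L$ therefore satisfies $F^\sharp\lambda_n=\lambda'_L$ a.e.

*Smoothing.* The *core* of an interval $H$ consists of its points at distance at least $\delta$ from the endpoints. Let $\chi_H:(0,1)\to[0,1]$ be smooth, supported in $H$, and equal to one on the core.

Modify $g_I$ piecewise affinely near the endpoints of $I_i$ so that it is the identity within $2\delta$ of them, and then round its corners. This gives a smooth diffeomorphism $g_{I,\delta}$ of $(0,1)$ that is the identity outside the core of $I_i$ and equals $g_I$ off finitely many intervals of total length $O(\delta)$. Its derivative is at least some $b\in(0,1]$ independent of $\delta$, $t$ and $I$. Let $E_{t,\delta}$ replace $w_i$ by
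$$w_i+\sum_I\big(g_{I,\delta}(w_i)-w_i\big)\prod_{j\in P_i\setminus\{i\}}\chi_{I_j}(w_j).\tag{B.1}$$

The terms of the sum have disjoint supports. So (B.1) has derivative at least $b$ in $w_i$, and it equals $w_i$ near $0$ and $1$. Thus $E_{t,\delta}$ is a smooth diffeomorphism of $Q$. It changes only $w_i$, and it moves $w_i$ only within the core of a $t$-cell. Put
$$F_\delta=E_{n+1,\delta}\circ\dots\circ E_{L,\delta}.$$

*The pattern.* The maps applied before $E_{t,\delta}$ are the $E_{t',\delta}$ with $t'>t$. The core of a $t'$-cell lies in the core of a $t$-cell of the same site, and every cutoff in (B.1) for that site is constant there. These maps therefore leave the values of the cutoffs in (B.1) unchanged.

Consequently all cutoffs can be evaluated at the original input $w$. The component $F^i_\delta(w)$ is then obtained from $w_i$ by a sequence of scalar maps, each determined by $w_{P_i\setminus\{i\}}$. This proves $F_\delta\in\mathcal T(P)$.

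*The estimates.* We have $F_\delta^\sharp\lambda_n\ge b^L\min\lambda_n$. Each $E_{t,\delta}$ equals $E_t$ outside finitely many slabs of total volume $O(\delta)$. Each $E_t$ is a fixed piecewise affine bijection up to null sets, so it distorts volume by a bounded factor. Hence $F_\delta=F$ outside a closed set of volume $O(\delta)$. Off that set, $F_\delta^\sharp\lambda_n=\lambda'_L\ge(1-\gamma)\lambda_L$ a.e. ∎

**Proof of Lemma 5.2.** The final words are $W_i=(D_i,K_i,B_i,V_i)$ for $i<n$, and $W_n=(D_n,C,B_n,V_n)$. Below, $\omega$ ranges over the values of $W_n$ with positive probability. We use three facts.

(i) *$C$ is a nondecreasing function of $\omega$.* The word begins with $(D_n,C)$, and this pair is coupled increasingly.

(ii) *For $i<n$ we have $W_i=f_i(K_i^\tau,W_n)$, with $f_i$ strictly increasing in its first argument.* By Step 4, knowing $W_n$ is equivalent to knowing $D$, $C$, all the $B_j$, and all the $K^l$ with $l\ne\tau$. These data fix every entry of $W_i$ except $K_i^\tau$. Increasing that entry increases $W_i$ lexicographically.

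(iii) *Given $W_n=\omega$, the vector $(K_i^\tau)_{i<n}$ is uniform if $\tau=J$. If $\tau<J$, it has the law of the first $n-1$ labels under $\mu$, conditioned on the last label being $C$.* To see this, let $l$ be the value of $\tau$ determined by $\omega$. Given $(D,C)$, the $J$ trials are independent. The event $B_n^l=1$ means that $\beta_j^l=1$ for all $j$, and it forces $B_j^l=1$ for all $j$. Hence $\{W_n=\omega\}$ is the intersection of $\{B_n^l=1\}$ with an event determined by $D$, $C$ and the other trials. For $l<J$, the conditional law of $K^l$ is therefore proportional to $\prod_i\psi_i(k_{P_i})$ on $\{k_n=C\}$. For $l=J$, the event $B_n^l=1$ is certain.

*Part 1.* Divide the interval $((c-1)/N,c/N)$ into consecutive intervals $H_\omega$, one for each $\omega$ with $C=c$. Arrange them in increasing order of $\omega$, with relative lengths $\mathbb P(W_n=\omega\mid C=c)$. By (i), the whole family $(H_\omega)$ is ordered as the words $\omega$ are. Also $\mu\{x_n\in H_\omega\}=\mathbb P(W_n=\omega)$.

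For $k\in[N]^{n-1}$, let $R$ map the box
$$\prod_{i<n}\Big(\frac{k_i-1}N,\frac{k_i}N\Big)\times H_\omega$$
onto the box of the words $f_1(k_1,\omega),\dots,f_{n-1}(k_{n-1},\omega),\omega$, increasingly and affinely in each coordinate. By (ii), $R$ is injective. The function $\mu^*$ is constant on the displayed box and gives it mass $\mathbb P(W_n=\omega,\ (K^\tau_i)_{i<n}=k)$.

By (iii), $\mu^*=\mu$ on this box when $\tau<J$. When $\tau=J$, $\mu^*$ equals the marginal density of $x_n$ under $\mu$, which is at least $\min\mu$. The boxes of the second kind have total $\mu$-mass $\mathbb P(\tau=J)\le(1-a)^{J-1}$.

*Part 2.* We have $R^n=r(x_n)$, and $R^i=r_{i,\omega}(x_i)$ for $i<n$ and $x_n\in H_\omega$. By (i) and (ii), these finitely many scalar maps are strictly increasing and piecewise affine, with upward jumps.

Interpolate across the jumps and to the endpoints $0$ and $1$, and round the corners, altering each map only on intervals of total length $O(\delta)$. This gives smooth diffeomorphisms $r_\delta$ and $r_{i,\omega,\delta}$ of $(0,1)$, with derivatives at least some $b'\in(0,1]$ independent of $\delta$. Set
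$$R_\delta^n=r_\delta(x_n),\qquad R_\delta^i=x_i+\sum_\omega\chi_{H_\omega}(x_n)\big(r_{i,\omega,\delta}(x_i)-x_i\big)\quad(i<n).$$
For fixed $x_n$, each $R^i_\delta$ with $i<n$ is a convex combination of increasing diffeomorphisms of $(0,1)$. Thus $R_\delta$ is a diffeomorphism with the stated properties, and $c'=(b')^n$. ∎

**Proof of Theorem 4.2.** *Part 1.* Let $S$ be a clique contained in no row, and let $k=|S|$. Fix $\varepsilon,\alpha\in(0,1)$ and put $t=\alpha^{-1/2}$. Choose a density $\nu'$ that is a linear combination of $M$ indicators of boxes and satisfies $\mathrm{TV}(\nu,\nu')<\varepsilon$.

For $T\in\mathcal T(P)$, let $q=T^\sharp\nu'$. The determinant of $\nabla T$ has constant sign. Expanding it writes $q$ as a sum of $r=M\,n!$ products, in each of which the $i$th factor depends only on $x_{P_i}$. Every row misses some $j\in S$. Grouping the factors accordingly gives
$$q=\sum_{\ell=1}^r\prod_{j\in S}g_{\ell j},\qquad g_{\ell j}\text{ independent of }x_j.\tag{B.2}$$

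Let $N\ge rk$. For $\theta\in Q$ and $u\in[N]^S$, let $x(u,\theta)$ have coordinates $(u_j-\theta_j)/N$ for $j\in S$ and $\theta_j$ for $j\notin S$. For fixed $\theta$, each $g_{\ell j}$ is described on these points by $N^{k-1}$ numbers. By (B.2), the $N^k$ values $q(x(u,\theta))-t$ are fixed polynomials of degree $k$ in $v=rkN^{k-1}$ such numbers. By (A.1), the sets
$$\{u:q(x(u,\theta))>t\}$$
belong to a family $\mathcal F$ that does not depend on $T$ or $\theta$ and has size at most $(8eN/r)^v=\exp(o(N^k))$. Add the whole set $[N]^S$ to $\mathcal F$.

Select each $u$ independently with probability $\alpha$. Hoeffding's inequality and a union bound give a set $A\subset[N]^S$ with
$$\big|\,|A\cap E|-\alpha|E|\,\big|\le\varepsilon_NN^k\quad\text{for all }E\in\mathcal F,$$
where $\varepsilon_N\to0$. Let $\hat A=\{x(u,\theta):u\in A,\ \theta\in Q\}$, and let $\mu$ be uniform on $\hat A$. Then $|\operatorname{vol}\hat A-\alpha|\le\varepsilon_N$. Averaging over $\theta$ and using Markov's inequality,
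$$\operatorname{vol}(\hat A\cap\{q>t\})\le\alpha\operatorname{vol}\{q>t\}+\varepsilon_N\le\alpha/t+\varepsilon_N.$$
Therefore, uniformly in $T$,
$$\int\min(\mu,q)\le\frac{\alpha/t+\varepsilon_N}{\operatorname{vol}\hat A}+t\operatorname{vol}\hat A=2\sqrt\alpha+o(1).$$
It follows that $d_P(\mu,\nu)\ge1-2\sqrt\alpha-\varepsilon-o(1)$.

The density $\mu$ has the form $f(x_S)\prod_{j\notin S}h(x_j)$. It is a limit in total variation of smooth positive densities of the same form, and these factorize on $\mathcal G$. Since $\alpha$ and $\varepsilon$ are arbitrary, Part 1 follows.

*Part 2.* This is a common-ancestor argument of the kind used in [12, 16]. Let $X$ have a product law and let $Z=T(X)$. Each input appears in at most $n-1$ components, so (A.2) gives
$$\mathbb P(Z_i>0\text{ for all }i)\le\prod_i\mathbb P(Z_i>0)^{1/(n-1)}.$$
This inequality is preserved under limits in total variation. Take for $\nu$ the centered Gaussian with unit variances and all correlations equal to $\rho<1$. The right side is $2^{-n/(n-1)}<1/2$, while the left side tends to $1/2$ as $\rho\to1$. ∎

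**Proof of Theorem 4.1.** *Part 1 implies Part 2.* Relabel the coordinates so that column $n$ is full. For densities $p$ and $q$, put
$$\Delta(p,q)=\int p\,\log_+(p/q)\ \ge\ \mathcal D_{\rm KL}(p\,\|\,q).$$

*Reduction to the cube.* Transform the inputs by the marginal distribution functions of $\mu_0$, and assign each clique to a row that contains it. The input density becomes $p=\prod_i\phi_i(x_{P_i})$ on $Q$, with bounded $\phi_i\ge0$.

For the outputs, choose a smooth positive integrable $h\le1$ on $\mathbb R$ with $h(s)\le\min\{\nu(z):\|z\|_\infty\le|s|\}$. Then $\prod_ih(z_i)\le\nu(z)$. Transform each output by the distribution function of $h/\int h$. The output density, still denoted by $\nu$, is now continuous on $Q$ and bounded away from zero.

*Discretization.* Fix $\gamma\in(0,1)$ and let $Z_\gamma=\int_Q\prod_i(\phi_i+\gamma)$, which tends to $1$ as $\gamma\to0$. Replace each $\phi_i+\gamma$ by its averages over the grid of mesh $1/N$, and let $\mu_N$ be the normalized product. The densities $\mu_N$ are bounded above and away from zero, uniformly in $N$. They converge in measure to $Z_\gamma^{-1}\prod_i(\phi_i+\gamma)\ge p/Z_\gamma$. By bounded convergence, for large $N$,
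$$\Delta(p,\mu_N)\le\log Z_\gamma+\gamma.$$

Next, replace $\nu$ by its infimum on each grid cube, and normalize to obtain a positive density $\nu_N$. By continuity and Fatou's lemma, the normalizing constants tend to one. Hence $\nu\ge(1-\gamma)\nu_N$ for large $N$. Fix an $N$ with both properties.

*The sampler.* Rescale the factors of $\mu_N$ to take values in $(0,1]$, and apply Section 5.2 to $(\mu_N,\nu_N)$. By Part 1 of Lemma 5.2,
$$\Delta(p,\mu^*)\le\Delta(p,\mu_N)+\|p/\mu_N\|_\infty\,(1-a)^{J-1}\log\frac{\max\mu_N}{\min\mu_N}.$$
Fix $J$ so that the last term is at most $\gamma$.

Let $T_\delta=F_\delta\circ R_\delta$. Its $i$th component depends only on the $R_\delta^j$ with $j\in P_i$, and hence only on $x_{P_i\cup\{n\}}=x_{P_i}$. So $T_\delta\in\mathcal T(P)$. By Lemmas 5.1 and 5.2, the density
$$q_\delta=T_\delta^\sharp\nu_N=\big((F_\delta^\sharp\nu_N)\circ R_\delta\big)\det\nabla R_\delta$$
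is at least $cc'$ a.e. It is also at least $(1-\gamma)\mu^*$ outside a set of volume $O(\delta)$. Here we use that $R$ is injective with Jacobian bounded away from zero, so that the exceptional set of Lemma 5.1 has a preimage of volume $O(\delta)$.

Since $p$ is bounded and $cc'$ does not depend on $\delta$, the exceptional set contributes $O(\delta)$ to $\Delta(p,q_\delta)$. Using $T_\delta^\sharp\nu\ge(1-\gamma)q_\delta$, we obtain
$$\limsup_{\delta\to0}\mathcal D_{\rm KL}\big((T_\delta)_\sharp p\,\|\,\nu\big)\le\limsup_{\delta\to0}\Delta(p,T_\delta^\sharp\nu)\le\log Z_\gamma+2\gamma-2\log(1-\gamma).$$
Letting $\gamma\to0$ proves Part 2.

The map $F_\delta$ has $3n$ single-coordinate factors. The map $R_\delta$ has $n$, with coordinate $n$ changed last. Transfer all factors to $\mathbb R^n$ using the output change of variables, and absorb the coordinatewise discrepancy between the input and output changes into the factors of $R_\delta$. This gives the last assertion of the theorem.

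*Part 2 implies Part 3.* Every vertex lies in a clique, so a density that factorizes on $\mathcal G$ can be written as $\eta\prod_C\psi_C$. By monotone convergence, the normalized densities $\eta\prod_C\min(\psi_C,M)$ converge to it in total variation as $M\to\infty$. Continuous positive densities are dense among all densities. Part 3 now follows from Pinsker's inequality [11], $2\,\mathrm{TV}^2\le\mathcal D_{\rm KL}$, and the Lipschitz property of $d_P$.

*Part 3 implies Part 1.* This is Theorem 4.2, since $\eta$ factorizes on every graph. ∎

**Proof of Corollary 4.3.** In Part 1, column $n$ is full, so there is an arc from $n$ to every vertex. Every $j<n$ has an arc to a later vertex, namely $j+1$ or a later neighbor. Thus the pattern is irreducible. Each clique lies in the row of its last vertex.

In Part 2, the lower bound is Part 1 of Theorem 4.2 with $\nu=\eta$. For the upper bound, take sets $A_1,\dots,A_n$ that attain $\kappa(\mathcal G)$, and apply Theorem 4.1 to $P_i=A_i\cup(\{i-1,i,n\}\cap[n])$. ∎

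**Proof of Corollary 4.4.** Part 1 is Corollary 4.3 for the graph with no edges.

For Part 2, let $P$ have width at most two. By Theorem 4.2 we may assume that it has a full column. After relabeling, $P_i=\{i,n\}$ for $i<n$ and $P_n\subset A=\{n-1,n\}$. Let $X\sim\eta$ and $Z=T(X)$ with $T\in\mathcal T(P)$. By Lemma B.1, $Z_A$ and $X_A$ determine each other. Since $n\ge4$, it follows that $Z_1\perp Z_2\mid Z_A$. By (A.3), every $\nu$ with $d_P(\eta,\nu)=0$ has this property. A Gaussian with all correlations equal to $1/2$ does not. ∎

**Proof of Proposition 4.5.** The Taylor polynomial of degree $r$ of $T_\sharp\eta$ at the origin is a smooth function of $x=T^{-1}(0)$ and of the derivatives of $T$ at $x$ of orders $1$ to $r+1$. This function is defined on the open set where $\nabla T(x)$ is invertible. If $P$ has width less than $n$, it has $O(r^{n-1})$ arguments. For large $r$, its image therefore has measure zero in the space of polynomials of degree at most $r$, whose dimension is $\binom{n+r}{n}$. On the other hand, every such polynomial with positive constant term is the Taylor polynomial of a smooth positive density. ∎
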